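# Reproduction numbers in a network disease game: the first transmission suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Eksin, Shamma and Weitz bounded the reproduction numbers $R_0$ and $R_*$ of a susceptible-infected-susceptible (SIS) epidemic in which individuals play a myopic equilibrium of a distancing game. When the socialization constant $c_0$ exceeds the risk averseness constant $c_1$, only individuals of degree at most $c_0/c_2$ contribute to their bounds, where $c_2$ is the empathy constant. We give a proof of a few lines under the same hypothesis. It rests on one inequality that holds on every sample path, and it uses the equilibrium condition only on the day of the first transmission. The proof covers every myopic Markov perfect equilibrium, including those with ties or fractional actions. We also show that the hypothesis $c_0>c_1$ cannot be removed at this generality.

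---

A sick person who cares about infecting others has more reason to stay home when they have many contacts. Eksin, Shamma and Weitz [1] modeled this incentive as a daily game between the sick and the healthy on a contact network (see [2] for a review of this and related models). Their main theorem says that, if $c_0>c_1$, empathy removes the high-degree individuals from the usual bound on $R_0$. This is Theorem 1 of [1], and their Theorem 2 is the analogue for $R_*$. All our comparisons refer to the April 2016 arXiv version.

The proof in [1, Appendix D] is the only earlier one we know of. It estimates the probability that patient zero infects a given neighbor on a given day, by conditioning on the states of the pair and then on their actions. This leaves a conditional probability for patient zero's action on that day. To evaluate it, the proof argues that this action stays constant throughout the illness, however the surrounding epidemic evolves.

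Here we remove both the conditional probability calculation and the constancy argument. We draw all the randomness in advance and count patient zero's *opportunities* to transmit, a number that does not depend on anyone's behavior. The game is needed only to decide whether a first transmission is possible.

The ingredients have precedents. The observation that a patient zero of high degree self-quarantines is from [1]. Drawing the randomness in advance is a discrete-time form of Harris's graphical construction [3]. The product of contacts, transmission probability and duration is the classical expression for a reproduction number [4]. The closest use of coupling is by Paarporn et al. [5], who dominate an SIS chain with distancing by one without it. We need no comparison between epidemics, and no monotonicity of behavior.

The proof of the main theorem is in Appendix B and uses only the definitions. The other appendices are complements.

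## 1 Model

The contact network is a simple undirected graph on $n\ge2$ individuals. Individual $i$ has neighborhood $\mathcal N_i$ and degree $d_i$. On day $t=0,1,\dots$ it is healthy ($s_i(t)=0$) or sick ($s_i(t)=1$), and it chooses an activity level $a_i(t)\in[0,1]$.

Fix an infection probability $\beta\in(0,1)$ and a healing probability $\delta\in(0,1)$. Draw independent uniform variables on $[0,1]$: one $U_{ij}(t)$ for each ordered pair of neighbors and each day, and one $V_i(t)$ for each individual and each day. The disease evolves by two rules.

- A sick $i$ *transmits* to a healthy neighbor $j$ on day $t$ if $U_{ij}(t)<\beta a_i(t)a_j(t)$. A healthy individual is sick on the next day exactly when it receives a transmission.
- A sick $i$ is healthy on day $t+1$ exactly when $V_i(t)<\delta$.

Thus a sick individual heals with probability $\delta$, and a healthy $j$ falls sick with probability
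$$1-\prod_{i\in\mathcal N_j}\bigl(1-\beta a_i(t)a_j(t)s_i(t)\bigr).$$
These are the dynamics of [1].

### 1.1 Individual preferences

Fix positive constants $c_0$ (socialization), $c_1$ (risk averseness) and $c_2$ (empathy). The utility of [1] is $u_i=\beta a_i m_i$, where
$$
m_i=\begin{cases}
c_0-c_1\sum_{j\in\mathcal N_i}a_js_j & \text{if } i \text{ is healthy},\\[3pt]
c_0-c_2\sum_{j\in\mathcal N_i}a_j(1-s_j) & \text{if } i \text{ is sick}.
\end{cases}
$$
We call $m_i$ the *margin* of $i$. It does not involve $a_i$, so $a_i$ is a best response exactly when
$$
m_i>0\ \Rightarrow\ a_i=1
\qquad\text{and}\qquad
a_i>0\ \Rightarrow\ m_i\ge0. \tag{1}
$$

## 2 Results

### 2.1 Equilibrium behavior and its existence

**Definition 1.** A *myopic Markov perfect equilibrium* (MMPE) is a map $\sigma:\{0,1\}^n\to[0,1]^n$ such that, in every state $s$, the profile $a=\sigma(s)$ satisfies (1) for all $i$. The population follows $\sigma$ if $a(t)=\sigma(s(t))$ on every day.

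An MMPE always exists [1]. Appendix A gives a short construction that takes at most $n$ changes of action per state.

### 2.2 Upper bounds for $R_0$ and $R_*$

Both reproduction numbers are the mean number of transmissions made by patient zero before it first heals. For $R_0$, patient zero is chosen uniformly, so its degree follows the degree distribution $P$. For $R_*$, its degree follows $Q(k)=kP(k)/\sum_l lP(l)$, which requires a positive mean degree. Put
$$K=\min(\lfloor c_0/c_2\rfloor,n).$$
If $c_0>c_1$ and the population follows any MMPE, then (Appendix B)
$$
R_0\le\frac\beta\delta\sum_{k=1}^K kP(k),
\qquad
R_*\le\frac\beta\delta\,\frac{\sum_{k=1}^K k^2P(k)}{\sum_{k=1}^n kP(k)}. \tag{2}
$$
These are Theorems 1 and 2 of [1].

### 2.3 Sharpness and the role of risk averseness

Suppose that $c_0>c_1$ and that no degree equals $c_0/c_2$. Then both bounds are asymptotically exact as $\beta\to0$ with the network and the other parameters fixed. If instead $c_0\le c_1$, there are networks and equilibria for which both bounds fail. Both statements are proved in Appendix C.

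### 2.4 Scale-free networks

When $c_0>c_1$ and $P(k)\propto k^{-2}$, (2) gives a bound on $R_0$ that is logarithmic in $K$ and a bound on $R_*$ that is linear in $K$. The second is Corollary 2 of [1]. The first replaces Corollary 1 of [1], whose constant is too small (Appendix D).

## 3 Discussion

The constancy argument in [1] takes actions to be $0$ or $1$, with ties resolved in favor of quarantine. Definition 1 allows more. For example, take a star with two leaves and $c_0=2c_2>c_1$. The center may play $1/2$ while it alone is sick, but must play $1$ once a leaf is also sick. Such equilibria need no separate treatment in our proof, because later actions enter only through the inequality $a_ia_j\le1$.

For the same reason, rationality after the first transmission is irrelevant. If $c_0>c_1$ and (1) holds up to and including that day, then (2) holds whatever individuals do afterwards.

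The bounds concern transmissions by patient zero. We make no claim about eradication from an arbitrary initial state, which [1] examines by simulation.

## Appendix A. Existence of an MMPE

The following is monotone best-response adjustment in the manner of Topkis [6]. It replaces the elimination of dominated actions in [1, Appendix B].

**Proposition 1.** *For all positive $c_0,c_1,c_2$ there is an MMPE with actions in $\{0,1\}$. Its value at any state can be found with at most $n$ changes of action.*

*Proof.* Fix a state. Start the healthy at $1$ and the sick at $0$. While some healthy individual at $1$ has a negative margin, or some sick individual at $0$ has a positive margin, switch that individual to the other action. Nobody switches twice, so there are at most $n$ switches.

The actions of the sick only rise and those of the healthy only fall. Hence the margins of the healthy only fall and those of the sick only rise. Everyone who switched therefore still satisfies (1) at the end. Everyone else satisfies (1) by the stopping rule. ∎

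## Appendix B. $R_0$ and $R_*$ bounds

**Definition 2.** Let $i$ be the only sick individual on day $0$. Let $T_i$ be the first day on which $i$ is healthy, and let $Z_i$ be the number of transmissions by $i$ on days $0,\dots,T_i-1$. Then $R_0$ and $R_*$ are the averages of $\mathbb E Z_i$ over the two choices of patient zero in Section 2.2.

This count includes day $0$ and repeated infections of the same neighbor. It also credits $i$ when another individual transmits to the same neighbor on the same day. It is therefore at least the count in [1], however simultaneous infections are attributed there.

**Theorem 1.** *Assume $c_0>c_1$, and let the population follow any MMPE. Then, for every individual $i$,*
$$
\mathbb E Z_i\le\frac\beta\delta\,d_i\,\mathbf 1(d_i\le K). \tag{3}
$$
*Consequently both bounds in (2) hold.*

*Proof.* Count the opportunities to transmit,
$$
H_i=\#\{(j,t):\ j\in\mathcal N_i,\ 0\le t<T_i,\ U_{ij}(t)<\beta\}.
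$$
The time $T_i=1+\min\{t:V_i(t)<\delta\}$ has mean $1/\delta$ and is independent of the variables $U_{ij}(t)$. So $\mathbb EH_i=\beta d_i/\delta$, and it suffices to show that on every sample path
$$
Z_i\le H_i\,\mathbf 1(d_i\le K).
$$

Since actions are at most $1$, we have $Z_i\le H_i$. If $Z_i>0$, consider the first day on which anyone transmits. On that day $i$ is the only sick individual, and $a_i>0$. Each neighbor $j$ has margin $c_0-c_1a_i>0$, so $a_j=1$ by (1). Applying (1) to $i$ gives $c_0-c_2d_i=m_i\ge0$, that is, $d_i\le K$.

This proves (3). Averaging over $d_i$ with law $P$ or $Q$ gives (2). ∎

The same averaging applies to a random network drawn before the epidemic starts, since the right side of (3) depends only on the degree of patient zero.

## Appendix C. Sharpness

**Proposition 2.**

*(a) Assume $c_0>c_1$ and $d_i<c_0/c_2$. Under any MMPE, $\delta\,\mathbb EZ_i/\beta\to d_i$ as $\beta\to0$ with everything else fixed.*

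*(b) Assume $c_0\le c_1$. On any $d$-regular network with $d>c_0/c_2$, some MMPE has $R_0=R_*>0$, although both right sides of (2) vanish.*

*Proof.* (a) While $i$ alone is sick, all margins are positive, so all actions equal $1$. Put $p=1-(1-\beta)^{d_i}$. The first transmission occurs on day $t$ with probability $p\,[(1-p)(1-\delta)]^t$. Hence
$$
\mathbb EZ_i\ge\mathbb P(Z_i>0)=\frac{p}{\delta+p-\delta p}.
$$
Since $p/\beta\to d_i$, this lower bound and (3) give the limit.

(b) In the state where $i$ alone is sick, let $i$ play $c_0/c_1$, let its neighbors play $c_0/(c_2d)$, and let all others play $1$. Then $i$ and its neighbors have margin $0$, and all others have margin $c_0$, so (1) holds. Do this for every $i$, and use Proposition 1 in the remaining states. Every patient zero then transmits on day $0$ with positive probability. The right sides of (2) vanish because $d>K$. ∎

## Appendix D. Scale-free bounds

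Write $h_m=\sum_{k=1}^m k^{-1}$ and $S=\sum_{k=1}^{n-1}k^{-2}$. Logarithms are natural.

**Corollary 1.** *Assume $c_0>c_1$, and let the population follow any MMPE on a random network with $P(k)=k^{-2}/S$ for $1\le k\le n-1$. Then*
$$
R_0\le\frac\beta\delta\,\frac{h_K}{S},
\qquad
R_*\le\frac\beta\delta\,\frac{K}{\log n}.
$$

*Proof.* Substitute $P$ in (2) and use $h_{n-1}\ge\log n$. ∎

Corollary 1 of [1] has $\frac{n}{2n-1}\log(K+1)$ in place of $h_K/S$. That smaller bound can fail. Let $n$ be even, draw $k$ from $P$, and take any $k$-regular graph on $n$ vertices. Let $c_0>c_1$ and $c_0/c_2=3/2$, so that $K=1$. As $\beta\to0$, Theorem 1 and Proposition 2(a) give
$$
\frac{\delta R_0}{\beta}\to P(1)>\frac6{\pi^2}>0.6,
\qquad\text{whereas}\qquad
\frac{n}{2n-1}\log2<0.47.
$$
Omitting day $0$ from the count multiplies the limit by $1-\delta$, so the example persists under that convention for $\delta\le0.2$. The general bounds (2) are unaffected.
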